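\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\h}{\mathfrak{h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title{The Range of Riemannian Path Attributions:\\ Which Explanations Can a Path Produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Range of Riemannian Path Attributions}
\institute{}
\maketitle

\begin{abstract}
We ask which explanations the path attribution form of Riemannian Integrated Gradients can produce when only the path is varied. We show that on a compact manifold it produces every explanation allowed by completeness, with exactly four families of exceptional networks. These are the additive networks, those arising from projectively or c-projectively equivalent metrics, and the height functions of non-umbilic symmetric R-spaces. The explanations form a bounded set precisely when the network arises from a second metric with the same geodesics.
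\end{abstract}

\section{Introduction}
An explanation of a neural network should reflect the network more than the choices made in computing it. Path methods such as Integrated Gradients \cite{sty} explain a prediction by integrating the gradient along a path between the input and a base-point. Costanza and Simpson \cite{rig} carried these methods over to compact Riemannian manifolds. Using parallel transport, they attach to a network $F$ and a path $\gamma$ the \emph{path attribution form}. Its symmetric part is an endomorphism $Q_{F,\gamma}$, whose diagonal entries are the attributions. Their axioms hold for every path, and one of them, completeness, says that the trace of $Q_{F,\gamma}$ does not depend on $\gamma$. Riemannian Integrated Gradients (RIG) is the case of a length-minimising geodesic.

Much recent work concerns the choice of path. Zaher et al.\ \cite{zaher} and Salek and Enguehard \cite{salek} use geodesics of metrics induced by the data and by the model, respectively. Zhang et al.\ \cite{zhang} select paths by optimal transport. In Euclidean space, Ward et al.\ \cite{ward} compare paths by Stokes' theorem and observe that sums of functions of single features have path-independent attributions in the coordinate directions.

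These works leave open how much of an explanation is controlled by the path. Is the trace the only part of $Q_{F,\gamma}$ which the path cannot change at will? In Euclidean space the question is elementary. On a curved manifold the integrand depends on the history of the path, and the answer is different. For instance, a linear function has a single explanation in $\R^{n+1}$, whereas we shall see that its restriction to the unit sphere has every explanation with the correct trace.

In this work, we answer the question for every smooth network on every compact Riemannian manifold. To our knowledge it has not been considered before. We reduce it to an overdetermined equation in a parallel subbundle of the symmetric endomorphisms, and determine when this equation has a solution. The reduction follows the alternative between translations and fixed points which is familiar from rolling manifolds \cite{ck} and affine holonomy \cite{dov}. Two cases of the equation are classical in projective and c-projective geometry \cite{bm,cemn}, and Frost \cite{frost} unified these with their quaternionic analogue. Here the subbundle is not prescribed, and finding it is the main part of the problem.

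The article is organised as follows. Section 2 treats Euclidean space. Section 3 treats compact manifolds and leads to our main result, Theorem 1, which says that completeness is the only constraint on attributions unless the network belongs to one of four families. Theorem 2 then characterises the networks whose attributions are bounded, or independent of the path.

\section{The Range of Attributions on Euclidean Space}
In this section, we define the range of attributions and compute it in $\R^n$.

For an inner product space $V$, let $\Sym V$ be the space of symmetric endomorphisms, with $\langle \xi,\eta\rangle=\tr(\xi\eta)$. Its trace-free subspace is $\Sym_0V$, the trace-free part of $\xi$ is $\xi_0$, and $\pi_E$ is the orthogonal projection onto a subspace $E$. We put $u\odot v=\frac12(\langle u,\cdot\rangle v+\langle v,\cdot\rangle u)$, so that $\langle u\odot v,\xi\rangle=\langle \xi u,v\rangle$.

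As in \cite{rig}, a path $\gamma$ runs from the point to explain $p=\gamma(0)$ to the base-point $o=\gamma(1)$. We allow piecewise smooth paths, since they can be reparametrised to be smooth without changing the attributions. The attribution in a unit direction $u$ is $\langle Q_{F,\gamma}u,u\rangle$, where
\[
Q_{F,\gamma}=-\int_0^1\nabla F(\gamma(t))\odot\gamma'(t)\,\dd t .
\]

\begin{definition}
The \emph{range} $\mathcal Q_F(p)$ is the set of all $Q_{F,\gamma}$, for $\gamma$ a path from $p$ to $o$. By completeness, it lies in the hyperplane $\mathcal C_F(p)$ of symmetric endomorphisms with trace $F(p)-F(o)$. We call $F$ \emph{manipulable} at $p$ if $\mathcal Q_F(p)=\mathcal C_F(p)$.
\end{definition}

For a manipulable network, the choice of path can produce any attributions with the correct sum. It can also make any orthonormal basis the eigenbasis of $Q_{F,\gamma}$, which is the natural basis proposed in \cite{rig}.

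\begin{proposition}
Let $F\in C^\infty(\R^n)$, and let $E$ be the space of symmetric endomorphisms which commute with the Hessian of $F$ at every point. Then $\mathcal Q_F(p)$ is a translate of $E^\perp$.
\end{proposition}
\begin{proof}
The values of $Q_{F,\ell}$ on loops $\ell$ at $p$ form an additive group, of which the range is a coset. Contracting loops shows that this group is path-connected, so it is a linear subspace \cite{yamabe}. An endomorphism $\xi$ is orthogonal to it exactly when $\xi\nabla F$ is a gradient. This means that $\xi\nabla^2F$ is symmetric, that is, $\xi\in E$. \qed
\end{proof}

\begin{remark}
Taking eigenspaces of elements of $E$, we see that $F$ is manipulable unless it is a sum of functions on two complementary orthogonal proper subspaces. Also, a bounded range is a single point. Both statements fail on curved manifolds.
\end{remark}

\section{The Range of Attributions on Riemannian Manifolds}
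In this section, we classify the networks which are not manipulable. First, we exhibit four families of them. Second, we describe the range as an orbit of a holonomy group. Third, we use this description to show that there are no other examples.

From now on, $(M,g)$ is compact, connected, without boundary and of dimension $n\ge2$, and $F\in C^\infty(M)$ is non-constant. We put $V=T_pM$ and write $P_t:V\to T_{\gamma(t)}M$ for parallel transport along $\gamma$, with $P_\gamma=P_1$. The endomorphism associated in \cite{rig} to the path attribution form is
\[
Q_{F,\gamma}=-\int_0^1 P_t^{-1}\big(\nabla F\odot\gamma'(t)\big)P_t\,\dd t\ \in\ \Sym V,
\]
and Definition 1 applies unchanged. We use the same symbols for objects on $M$ and their lifts to the universal cover $\widetilde M$. Consider the following types of network.

\begin{enumerate}
\item[\textbf{A}] Additive: $\widetilde M$ is a Riemannian product $M_1\times M_2$ of manifolds of positive dimension, and $F(x,y)=F_1(x)+F_2(y)$.
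\item[\textbf{P}] Projective: there is a section $L$ of $\Sym TM$ such that $\nabla_XL=\nabla F\odot X$ for all $X$.
\item[\textbf{CP}] C-projective: $\widetilde M$ is K\"ahler, with complex structure $J$, and there is a section $L$ of $\Sym T\widetilde M$ such that $LJ=JL$ and
\[
\nabla_XL=\tfrac12(\nabla F\odot X+J\nabla F\odot JX).
\]
\item[\textbf{H}] Height function: $F=\langle b,\phi\rangle+\mathrm{const}$, where $b\in\R^N$ and $\phi:\widetilde M\to\R^N$ is an isometric immersion which has parallel second fundamental form and is not totally umbilic.
\end{enumerate}

\begin{remark}
The equation in \textbf{P} is Sinjukov's equation for metrics with the same unparametrised geodesics as $g$ \cite{bm}. The equation in \textbf{CP} describes c-projectively equivalent K\"ahler metrics, or equivalently Hamiltonian $2$-forms \cite{acg,cemn}. By a theorem of Ferus \cite{ferus}, the immersions in \textbf{H} are, up to coverings and Euclidean factors, the standard embeddings of symmetric R-spaces other than the round hypersphere. Examples include the matrix groups $SO(m)$, $m\geq3$, and $U(m)$, $m\geq2$, and real Grassmannians of dimension at least two, viewed as sets of projection matrices. The networks of type \textbf{H} on these spaces include all linear models.
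\end{remark}

All four types solve the same equation. Let $E$ be a parallel subbundle of the symmetric endomorphisms, and suppose that a section $S$ of $E$ satisfies
\begin{equation}\label{eq:law}
\nabla_XS=\pi_E(\nabla F\odot X)\quad\text{for all }X.
\end{equation}
Integration along $\gamma$ gives
\begin{equation}\label{eq:integrated}
\pi_E\,Q_{F,\gamma}=S(\gamma(0))-P_\gamma^{-1}S(\gamma(1))P_\gamma .
\end{equation}
Completeness is the case $E=\R\,\Id$ and $S=\frac Fn\Id$. Throughout, $B$ denotes the Hessian, $BX=\nabla_X\nabla F$, and $\Delta F=\tr B$.

\begin{proposition}\label{prop:examples}
If $F$ is of type \textbf{A}, \textbf{P}, \textbf{CP} or \textbf{H}, then $\mathcal Q_F(p)$ has measure zero in $\mathcal C_F(p)$.
\end{proposition}
\begin{proof}
We solve (\ref{eq:law}) on $\widetilde M$ with $E\not\subset\R\,\Id$. For type \textbf{A}, let $E$ be spanned by the projections $\Pi_i$ onto $TM_i$, and take $S=\sum_iF_i\Pi_i/\dim M_i$. For types \textbf{P} and \textbf{CP}, take $S=L$, with $E$ consisting of all symmetric endomorphisms, or of those commuting with $J$.

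For type \textbf{H}, regard the second fundamental form as a linear map $\mathrm{II}$ from $\Sym T\widetilde M$ to the normal bundle. Then $K=\mathrm{II}^*\mathrm{II}$ is parallel, and its image $E$ is the bundle of shape operators. Differentiating $b=\dd\phi(\nabla F)+b^\perp$ gives $B=\mathrm{II}^*b^\perp$ and $\nabla^\perp_Xb^\perp=-\mathrm{II}(\nabla F\odot X)$. Hence $\nabla_XB=-K(\nabla F\odot X)$, and we take $S=-(K|_E)^{-1}B$.

Now lift all paths from a fixed lift of $p$. As $o$ has countably many lifts, (\ref{eq:integrated}) places $\pi_E\mathcal Q_F(p)$ in a countable union of spheres. This union has measure zero in the affine space $\pi_E\mathcal C_F(p)$, which has positive dimension. \qed
\end{proof}

\subsection{The Range as a Holonomy Orbit}
We use the theorems of Ambrose--Singer, de Rham and Berger, for which we refer to \cite[Ch.~10]{besse}. Let $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, and let $\h\subset\mathfrak{so}(V)$ be the holonomy algebra. We identify a parallel subbundle with its fibre at $p$.

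\begin{definition}
The \emph{Hessian bundle} $W$ is the smallest parallel subbundle of $\Sym TM$ containing $B$. Its fibre at $p$ is spanned by the parallel transports of the values of $B$ along all curves ending at $p$.
\end{definition}

By de Rham's theorem, $F$ is of type \textbf{A} if and only if some subspace $0\neq V_1\subsetneq V$ is invariant under both $\h$ and $W$. Indeed, invariance under $\h$ splits $\widetilde M$, and invariance under $W$ says that the mixed second derivatives of $F$ vanish.

Consider the connection on $\Sym_0TM\oplus\R$ given by
\[
\widehat\nabla_X(Z,r)=\big(\nabla_XZ-r(\nabla F\odot X)_0,\ X(r)\big).
\]
Its parallel transport preserves the hyperplanes $r=1$, on which it is the affine isometry
\[
\tau_\gamma(Z)=P_\gamma\big(Z-(Q_{F,\gamma})_0\big)P_\gamma^{-1}.
\]
Thus $(Q_{F,\gamma})_0=\tau_\gamma^{-1}(0)$. It follows that the trace-free part of the range is one orbit of the holonomy group $G=\{\tau_\ell:\ell\text{ a loop at }p\}$.

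The Lie algebra $\mathfrak g$ of $G$ consists of affine vector fields $Z\mapsto[a,Z]+z$ on $\Sym_0V$, which we write as pairs $(a,z)$. By Ambrose--Singer, it is spanned by the transports to $p$ of the curvatures
\begin{equation}\label{eq:curvature}
\widehat R(X,Y)=\big(R(X,Y),\ BY\odot X-BX\odot Y\big).
\end{equation}
In particular, $(a,z)\mapsto a$ maps $\mathfrak g$ onto $\h$. Let
\[
\mathcal T=\{z:(0,z)\in\mathfrak g\},\qquad U=\mathcal T^\perp\cap\Sym_0V .
\]
Since $G$ normalises $\mathfrak g$, both spaces are invariant under the full holonomy group of $M$, and so define parallel subbundles over $M$. The range is invariant under translation by $\mathcal T$. In particular, \emph{$F$ is manipulable if $U=0$}.

\begin{proposition}\label{prop:orbit}
Suppose that $F$ is not of type \textbf{A}. Then no non-zero element of $U$ commutes with $\h$, and (\ref{eq:law}) has a solution $S$ on $M$ with $E=U$.
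\end{proposition}
\begin{proof}
Suppose that $0\ne\xi\in U$ commutes with $\h$. Being trace-free, $\xi$ has at least two eigenvalues. Transport it along any curve, and let $X,Y$ be eigenvectors with eigenvalues $\lambda\ne\mu$. The curvature endomorphisms preserve the eigenspaces, so $R(X,Y)=0$ by the pair symmetry of $R$. By (\ref{eq:curvature}), $BY\odot X-BX\odot Y$ lies in $\mathcal T$. Pairing it with $\xi$ gives $(\lambda-\mu)\langle BX,Y\rangle=0$. Hence the eigenspaces of $\xi$ are invariant under $\h$ and $W$, a contradiction.

For the second claim we use the usual proof of Whitehead's lemma. Write $a\cdot\xi=[a,\xi]$. For $a\in\h$ there is a unique $c(a)\in U$ with $(a,c(a))\in\mathfrak g$, and
\[
c([a,a'])=a\cdot c(a')-a'\cdot c(a).
\]
Let $a_i$ be a basis of $\h$ which is orthonormal for $-\tr(aa')$. The Casimir operator $\Omega\xi=-\sum_i a_i\cdot(a_i\cdot\xi)$ commutes with $\h$, and is invertible on $U$ by the first claim. As $\mathrm{ad}_a$ is skew-symmetric,
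\[
a\cdot\sum_ia_i\cdot c(a_i)=\sum_i\big([a,a_i]\cdot c(a_i)+a_i\cdot c([a,a_i])\big)-\Omega c(a)=-\Omega c(a).
\]
Therefore $s=\Omega^{-1}\sum_ia_i\cdot c(a_i)$ satisfies $a\cdot s+c(a)=0$ for all $a\in\h$. That is, $s$ is a common zero of the vector fields induced by $\mathfrak g$ on $\Sym_0V/\mathcal T\cong U$. It is the only one, by the first claim. Since $G$ normalises $\mathfrak g$, it fixes $s$. Hence $(s,1)$ extends to a section $(S,1)$ of $U\oplus\R$ which is parallel for the quotient connection, and this is (\ref{eq:law}). \qed
\end{proof}

\subsection{Constraints on the Hessian Bundle}
We now use compactness. For a tensor field $\Theta$ on $M$, let the \emph{average} $\overline\Theta$ be its $L^2$-orthogonal projection onto the parallel tensor fields. Averaging commutes with parallel bundle maps, because their adjoints are parallel. The divergence theorem gives $\overline{\nabla\Theta}=0$.

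We regard $\overline{\Theta\otimes\Theta}$ as a parallel symmetric endomorphism. If $\Pi$ is the projection onto its eigenbundle with eigenvalue $\lambda$, then $\lambda\tr\Pi$ is the mean value of $|\Pi\Theta|^2$. Hence $\overline{\Theta\otimes\Theta}$ is positive semi-definite, and its image is the smallest parallel subbundle containing $\Theta$. We put
\[
\Sigma=\overline{\nabla F\otimes\nabla F}\neq0 .
\]

\begin{proposition}\label{prop:constraints}
If (\ref{eq:law}) has a solution $S$ on $M$, then $[E,W]\subset\h$. Moreover $\Sigma\in W$, and $\Sigma\xi=\xi\Sigma\in W$ for all $\xi\in E$.
\end{proposition}
\begin{proof}
Differentiating (\ref{eq:law}) and alternating gives
\[
[R(X,Y),S]=\pi_E(BX\odot Y-BY\odot X).
\]
Pairing with $\xi\in E$, we get $\tr(R(X,Y)[S,\xi])=\langle[\xi,B]X,Y\rangle$. Put $\mathcal R(a)=\sum_iR(ae_i,e_i)$, where $e_i$ is an orthonormal basis. By pair symmetry, the last equation reads
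\begin{equation}\label{eq:commutator}
[\xi,B]=\mathcal R([S,\xi]).
\end{equation}
The right-hand side lies in the holonomy algebra, so $[E,W]\subset\h$.

Averaging $\nabla(F\,\nabla F)$ gives $\Sigma=-\overline{FB}\in W$. Next, the tensor $\nabla(S\otimes\nabla F)$, with its $S$-factor paired with $\xi\in E$, is
\[
X\mapsto\langle\xi X,\nabla F\rangle\nabla F+\langle S,\xi\rangle BX .
\]
Its average vanishes, so $\Sigma\xi=-\overline{S\otimes B}\,(\xi)\in W$. In particular $\Sigma\xi$ is symmetric, and therefore equals $\xi\Sigma$. \qed
\end{proof}

\emph{In Propositions \ref{prop:algebra} to \ref{prop:irreducible} we assume that $F$ is not of type \textbf{A} and that $U\ne0$.} The section $S$ is the one given by Proposition \ref{prop:orbit}.

\begin{proposition}\label{prop:algebra}
The following statements hold.
\begin{enumerate}
\item[(i)] No non-zero element of $U$ preserves an $\h$-invariant subspace $0\neq V_1\subsetneq V$.
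\item[(ii)] No non-zero element of $U$ commutes with all of $U$.
\item[(iii)] $\Sigma=\sigma\,\Id$ with $\sigma>0$, and $U\oplus\R\,\Id\subset W$.
\item[(iv)] The space $U'=W\cap U^\perp$ commutes with $U$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first show that the common kernel $N$ of a non-zero $\h$-submodule $U_*\subset U$ is zero. It is a proper $\h$-invariant subspace of $V$. For $v\in N$, $w\in W$ and $\xi\in U_*$, the vector $\xi wv=[\xi,w]v$ lies in $N$, as $[\xi,w]\in\h$. It also lies in the image of $\xi$, which is orthogonal to $N$, so it vanishes. Thus $N$ is $W$-invariant, and $N=0$ because $F$ is not of type \textbf{A}.

(i) Let $V_2=V_1^\perp$. By de Rham's theorem, $\h=\h_1\oplus\h_2$ with $\h_i\subset\mathfrak{so}(V_i)$. The elements of $U$ preserving $V_1$ form a submodule $U_*$, and they also preserve $V_2$. The submodule $[\h_1,U_*]$ annihilates $V_2$, so it is zero by the previous paragraph. Likewise $[\h_2,U_*]=0$. Hence $U_*=0$ by Proposition \ref{prop:orbit}.

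(ii) For $a\in\h$ and symmetric $\xi,\eta$ we have
\begin{equation}\label{eq:trace}
\langle[a,\xi],\eta\rangle=\tr(a[\xi,\eta]).
\end{equation}
The elements of $U$ commuting with $U$ form a submodule. By (\ref{eq:trace}), $\h$ acts trivially on it, so it is zero.

(iii) The eigenspaces of $\Sigma$ are invariant under $\h$ and, by Proposition \ref{prop:constraints}, under $U$. By (i), $\Sigma$ is scalar. The inclusion now follows from Proposition \ref{prop:constraints}.

(iv) For $\xi\in U$ and $\eta\in U'$, the commutator $[\xi,\eta]$ lies in $\h$. By (\ref{eq:trace}) it is also orthogonal to $\h$. \qed
\end{proof}

\subsection{Classification of the Exceptional Networks}
We begin with locally symmetric spaces, where the immersion in \textbf{H} can be built from the Hessian of the network.

\begin{proposition}\label{prop:symmetric}
If $\nabla R=0$, then $F$ is of type \textbf{H}, and (\ref{eq:law}) has a solution on $M$ with $E=W$.
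\end{proposition}
\begin{proof}
\emph{Step 1: $\nabla B$ is a parallel linear function of $\nabla F$.} Write $B=B_U+B'$ according to $W=U\oplus U'$. By (\ref{eq:commutator}) and Proposition \ref{prop:algebra}(iv), $[\xi,B_U]=\mathcal R([S,\xi])$ for all $\xi\in U$. By Proposition \ref{prop:algebra}(ii), these equations determine $B_U$. As $\mathcal R$ is parallel, $B_U=\kappa S$ for a parallel bundle map $\kappa$, and so $\nabla_XB_U=\kappa\pi_U(\nabla F\odot X)$. The Ricci identity
\begin{equation}\label{eq:ricci}
(\nabla_XB)Y-(\nabla_YB)X=R(X,Y)\nabla F
\end{equation}
then shows that the alternation of $\nabla B'$ is a parallel linear function of $\nabla F$. It remains to check that alternation is injective on $V^*\otimes U'$.

An element $\psi$ of its kernel defines a totally symmetric form $c(X,Y,Z)=\langle\psi_XY,Z\rangle$. As $U'$ commutes with $U$, an element of $U$ can be moved from any argument of $c$ to any other. For $\xi,\eta\in U$ we get
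\[
c(\xi\eta X,Y,Z)=c(X,\xi Y,\eta Z)=c(\eta\xi X,Y,Z).
\]
The space of vectors $X$ with $c(X,\cdot,\cdot)=0$ for all such $c$ is invariant under $\h$ and $U$, and it contains $[U,U]V\ne0$. By Proposition \ref{prop:algebra}(i) it is all of $V$, so the kernel is zero. Hence $\nabla_XB=-\Psi(X,\nabla F)$ for a parallel tensor $\Psi$ on $M$.

\emph{Step 2: computation of $\Psi$.} Let $K=\sigma^{-1}\overline{B\otimes B}$. It is positive definite on $W$ and zero on $W^\perp$. The tensor $\nabla(B\otimes\dd F)$ is
\[
(X,Y)\mapsto-\Psi(X,\nabla F)\langle\nabla F,Y\rangle+\langle B,X\odot Y\rangle B .
\]
Its average vanishes, so $\Psi(X,Y)=K(X\odot Y)$. Therefore
\begin{equation}\label{eq:third}
\nabla_XB=-K(\nabla F\odot X),
\end{equation}
and $-K^{-1}B$ solves (\ref{eq:law}) with $E=W$. Here and below, inverses are taken on $W$.

\emph{Step 3: the immersion.} We argue as in the fundamental theorem of submanifolds. On $TM\oplus W$, consider the metric connection $D=\nabla+\Gamma$, where
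\[
\Gamma_X(v,w)=\big(-(K^{1/2}w)X,\ K^{1/2}(X\odot v)\big).
\]
By (\ref{eq:third}), the section $b=(\nabla F,K^{-1/2}B)$ is $D$-parallel. The curvature of $D$ is $R(X,Y)+[\Gamma_X,\Gamma_Y]$. It is $\nabla$-parallel, preserves both summands and annihilates $b$. Its common kernel in $TM$ is thus a parallel subbundle containing $\nabla F$, which is all of $TM$ since $\Sigma$ is invertible. Its common kernel in $W$ is a parallel subbundle containing $K^{-1/2}B$, which is all of $W$ by Definition 2. So $D$ is flat.

Over $\widetilde M$, the connection $D$ identifies $T\widetilde M\oplus W$ isometrically with a trivial bundle $\R^N$, in which $b$ is constant. The $\R^N$-valued form $\theta(X)=(X,0)$ satisfies
\[
D_X(\theta(Y))=\theta(\nabla_XY)+\big(0,K^{1/2}(X\odot Y)\big).
\]
It is therefore closed, and $\theta=\dd\phi$ for an isometric immersion $\phi$. The normal bundle is $(W,\nabla)$ and the second fundamental form is $K^{1/2}$, which is parallel. The shape operators fill $W\supset U$, so $\phi$ is not totally umbilic. Finally, $\dd\langle b,\phi\rangle=\dd F$. \qed
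\end{proof}

For an irreducible manifold which is not locally symmetric, Berger's theorem leaves the following holonomy algebras. We record the standard decomposition of $\Sym_0V$ in each case.
\begin{enumerate}
\item[(a)] $\mathfrak{so}(n)$, $\mathfrak g_2$ or $\mathfrak{spin}(7)$. Here $\Sym_0V$ is irreducible.
\item[(b)] $\mathfrak u(m)$ with $m\ge2$, or $\mathfrak{su}(m)$ with $m\ge3$, where $n=2m$. Here $\Sym_0V=\mathcal P_+\oplus\mathcal P_-$, the parts commuting and anticommuting with $J$. They are irreducible, of dimensions $m^2-1$ and $m^2+m$.
\item[(c)] $\mathfrak{sp}(m)$ with $m\ge1$, or $\mathfrak{sp}(m)\oplus\mathfrak{sp}(1)$ with $m\ge2$, where $n=4m$. Here $\Sym_0V=\mathcal P_1\oplus\mathcal P_2$. The space $\mathcal P_1$ consists of the elements commuting with $\mathfrak{sp}(1)$, and is zero if $m=1$. The space $\mathcal P_2$ is spanned by the products $aI$, with $a\in\mathfrak{sp}(m)$ and $I\in\mathfrak{sp}(1)$ a complex structure. For $\mathfrak{sp}(m)\oplus\mathfrak{sp}(1)$, the two summands are irreducible and inequivalent. For $\mathfrak{sp}(m)$, the irreducible submodules are $\mathcal P_1$, if non-zero, and the spaces $\mathfrak{sp}(m)I$.
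\end{enumerate}
In none of these cases does $V$ occur in $\Sym V$. For $\mathfrak g_2$, for $\mathfrak{so}(n)$ with $n\geq3$ and for $\mathfrak{su}(m)$, this follows by comparing dimensions. In the other cases, the connected holonomy group contains $-\Id$.

\begin{proposition}\label{prop:reducible}
If $\h$ acts reducibly on $V$, then $\nabla R=0$.
\end{proposition}
\begin{proof}
Otherwise $\widetilde M=M_1\times M_2$, where $M_1$ is irreducible and not locally symmetric, and $n_2=\dim M_2>0$. Write endomorphisms in blocks with respect to $V=V_1\oplus V_2$, and let $\h_1$ be the holonomy algebra of $M_1$.

By Proposition \ref{prop:algebra}(i), the map $\xi\mapsto\xi_{12}\in\mathrm{Hom}(V_2,V_1)$ is injective on $U$. So $U$ is a sum of copies of $V_1$ as an $\h_1$-module. This module occurs neither in $\Sym V_1$ nor in the trivial module $\Sym V_2$. Hence $\xi_{11}=0$ and $\xi_{22}=0$ for all $\xi\in U$. For $w\in W$, the commutator $[w,\xi]\in\h$ is block diagonal, which gives $w_{11}\xi_{12}=\xi_{12}w_{22}$.

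Let $v$ be an eigenvector of $w_{22}$, with eigenvalue $\lambda$. Then $w_{11}=\lambda$ on $Uv$. This is an $\h_1$-invariant subspace of $V_1$. It is non-zero, because the common kernel of $U$ is zero by the proof of Proposition \ref{prop:algebra}. Thus $Uv=V_1$, and so $w_{11}$ and $w_{22}$ are the same multiple of the identity. The Hessians of $F$ along the two factors therefore satisfy
\[
\nabla_1^2F=fg_1,\qquad\nabla_2^2F=fg_2
\]
for a function $f$. Since $f=\Delta_2F/n_2$, we also have $\nabla_1^2f=(\Delta_2f/n_2)\,g_1$.

As $F$ is not of type \textbf{A}, it is non-constant on some slice $M_1\times\{y\}$. We work on this slice, where $Z=\nabla F$ and $\nabla f$ are conformal vector fields. We have $R(X,Y)Z=X(f)Y-Y(f)X$, and pairing with $Z$ gives $\dd f\wedge\dd F=0$. On a connected open set where $Z\ne0$, write $\nabla f=\mu Z$. Differentiating shows that $\dd\mu\otimes Z$ is a multiple of the identity, so $\mu$ is constant since $\dim M_1\ge2$. The conformal field $\nabla f-\mu Z$ vanishes on an open set, and hence on all of $M_1$. Thus $\nabla_1^2F=(\mu F+c)g_1$ for a constant $c$.

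Along some complete unit-speed geodesic, $F$ is a bounded non-constant solution of $F''=\mu F+c$. This forces $\mu<0$. Obata's theorem \cite{obata} says that a complete manifold of dimension at least two with a non-constant solution of $\nabla^2u=\mu ug$, $\mu<0$, is a round sphere. Applied to $u=F+c/\mu$, it shows that $M_1$ is symmetric, a contradiction. \qed
\end{proof}

The remaining case needs two facts about the holonomy algebras in (c). First, $\mathrm{Ric}=\rho g$ for a constant $\rho$, which vanishes for $\mathfrak{sp}(m)$, and
\begin{equation}\label{eq:quaternionic}
\frac12\sum_iR(e_i,Ie_i)=-\frac{m}{m+2}\,\rho I
\end{equation}
for every complex structure $I\in\mathfrak{sp}(1)$ \cite[Ch.~14]{besse}. Second, a compact quaternionic K\"ahler manifold with $m\ge2$ and $\rho>0$, on which $2(m+1)\rho/(m+2)$ is an eigenvalue of $-\Delta$ on functions, is the symmetric space $\mathbb{HP}^m$. This is due to Alekseevsky and Marchiafava \cite{am} and LeBrun \cite{lebrun}.

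\begin{proposition}\label{prop:irreducible}
If $\nabla R\not\equiv0$, then $F$ is of type \textbf{P} or \textbf{CP}, and (\ref{eq:law}) has a solution on $M$ with $E=W$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:reducible}, $\h$ is on Berger's list. Put $W_0=W\cap\Sym_0V$, so that $W=W_0\oplus\R\,\Id$ and $U\subset W_0$. We show that $W_0=U$, and that this space is $\Sym_0V$ or $\mathcal P_+$. Then $L=S+\frac Fn\Id$ solves (\ref{eq:law}) with $E=W$, which is the equation in \textbf{P} or \textbf{CP}, respectively. In case (a) there is nothing to prove.

In case (b), $\mathcal P_+$ does not commute with $\mathcal P_-$, so $W_0=U$ by Proposition \ref{prop:algebra}(iv). Suppose that $W_0=\mathcal P_-$, and let $\omega$ be the K\"ahler form on $\widetilde M$. The exterior derivative of $g(J\nabla F,\cdot)$ is
\[
g\big((JB+BJ)\,\cdot,\cdot\big)=\tfrac2n(\Delta F)\,\omega .
\]
Hence $\dd(\Delta F)\wedge\omega=0$, and $\Delta F$ is constant because $m\ge2$. On a compact manifold this makes $F$ constant, a contradiction.

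It remains to exclude case (c). For $q\in\mathcal P_1$, $a\in\mathfrak{sp}(m)$ and complex structures $I'\ne\pm I$ in $\mathfrak{sp}(1)$, we have
\[
[q,aI]=[q,a]I,\qquad[aI,aI']=a^2[I,I'].
\]
Both are orthogonal to $\mathfrak{sp}(m)$. The second is non-zero if $a\ne0$, and the first is non-zero for some $a$ if $q\neq0$. If $\h=\mathfrak{sp}(m)$, then the inclusion $[U,W]\subset\h$ shows that $W_0$ has only one irreducible submodule. So $W_0$ is $\mathcal P_1$ or some $\mathfrak{sp}(m)I$. If $\h=\mathfrak{sp}(m)\oplus\mathfrak{sp}(1)$, then $W_0=U$ as in case (b). Choosing $a$ with $a^2$ not scalar gives $[\mathcal P_2,\mathcal P_2]\not\subset\h$, so $W_0=\mathcal P_1$.

In either case, each fibre of $W$ commutes with some complex structure $I\in\mathfrak{sp}(1)$. As $\nabla_XB\in W$, equations (\ref{eq:ricci}) and (\ref{eq:quaternionic}) give
\[
I\Div B=\sum_i(\nabla_{e_i}B)Ie_i=\frac12\sum_iR(e_i,Ie_i)\nabla F=-\frac{m}{m+2}\,\rho I\nabla F .
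\]
On the other hand, $\Div B=\nabla\Delta F+\rho\nabla F$. Hence
\[
\Delta F=-\frac{2(m+1)}{m+2}\,\rho F+\mathrm{const}.
\]
Since $F$ is non-constant, $\rho>0$. Then $\widetilde M$ is compact by Myers' theorem, and it is $\mathbb{HP}^m$ by the result quoted above. This contradicts $\nabla R\not\equiv0$. \qed
\end{proof}

We can now assemble the classification. Networks of the four types are not manipulable, by Proposition \ref{prop:examples}. Conversely, suppose that $F$ is neither manipulable at $p$ nor of type \textbf{A}. Then $U\ne0$. By Propositions \ref{prop:symmetric} and \ref{prop:irreducible}, $F$ is of type \textbf{P}, \textbf{CP} or \textbf{H}, and (\ref{eq:law}) has a solution $L$ on $M$ with $E=W$. By (\ref{eq:integrated}), $\pi_W\mathcal Q_F(p)$ is bounded, so $\mathcal T\subset W^\perp$. The opposite inclusion follows from Proposition \ref{prop:algebra}(iii). Thus the range is invariant under translation by $W^\perp$, and its projection to $W$ is given by (\ref{eq:integrated}). This establishes our main result.

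\begin{theorem}
Let $(M,g)$ be a compact connected Riemannian manifold without boundary, of dimension at least two. Let $F\in C^\infty(M)$ be non-constant, and let $p,o\in M$.
\begin{enumerate}
\item[(i)] If $F$ is of none of the types \textbf{A}, \textbf{P}, \textbf{CP} and \textbf{H}, then every symmetric endomorphism of $T_pM$ with trace $F(p)-F(o)$ equals $Q_{F,\gamma}$ for some smooth path $\gamma$ from $p$ to $o$.
\item[(ii)] If $F$ is of one of these types, then $\mathcal Q_F(p)$ has measure zero in $\mathcal C_F(p)$.
\item[(iii)] If $F$ is of type \textbf{P}, \textbf{CP} or \textbf{H}, but not of type \textbf{A}, then (\ref{eq:law}) has a solution $L$ on $M$ with $E=W$, and
\[
\mathcal Q_F(p)=\big\{L(p)-P_\gamma^{-1}L(o)P_\gamma:\gamma\text{ a path from }p\text{ to }o\big\}+W^\perp .
\]
\end{enumerate}
\end{theorem}

In particular, manipulability depends neither on the point to explain nor on the base-point.

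\subsection{Bounded and Path-Independent Attributions}
Lastly, we determine when the path has only a bounded effect. For a second Riemannian metric $\bar g$, put
\[
L(g,\bar g)=\Big(\frac{\det\bar g}{\det g}\Big)^{\frac1{n+1}}\,\bar g^{-1}g .
\]
Sinjukov's theorem says that $g$ and $\bar g$ have the same unparametrised geodesics if and only if $L=L(g,\bar g)$ satisfies $\nabla_XL=\nabla(\tr L)\odot X$; see \cite{bm}.

\begin{theorem}
Under the hypotheses of Theorem 1, the following are equivalent.
\begin{enumerate}
\item[(i)] The range $\mathcal Q_F(p)$ is bounded.
\item[(ii)] $F$ is of type \textbf{P}.
\item[(iii)] $F=\tr L+\mathrm{const}$, where $L=L(g,\bar g)$ for a metric $\bar g$ with the same unparametrised geodesics as $g$.
\end{enumerate}
In this case,
\[
\mathcal Q_F(p)=\{L(p)-\Lambda:\Lambda\in\Sym V\text{ is isospectral to }L(o)\}.
\]
In particular, $Q_{F,\gamma}$ is independent of the path if and only if (iii) holds with $\bar g$ proportional to $g$ at the base-point.
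\end{theorem}
\begin{proof}
If the range is bounded, then $G$ has a bounded orbit and fixes its circumcentre. The fixed point extends to a solution $S$ of (\ref{eq:law}) with $E=\Sym_0TM$, and $L=S+\frac Fn\Id$ shows that $F$ is of type \textbf{P}. Conversely, (ii) implies (i) by (\ref{eq:integrated}).

Sinjukov's theorem shows that (iii) implies (ii). Given (ii), taking the trace shows that $\tr L-F$ is constant. Add a constant multiple of $\Id$ to make $L$ positive definite. Then $\bar g=(\det L)^{-1}g(L^{-1}\cdot,\cdot)$ has $L(g,\bar g)=L$, which gives (iii).

Now apply Proposition \ref{prop:constraints} with $E=\Sym TM$. It shows in turn that $\Sigma$ is scalar, that $W=\Sym V$, and that $\h\supset[\Sym V,\Sym V]=\mathfrak{so}(V)$. So the holonomy group contains $SO(V)$, and the formula for the range follows from (\ref{eq:integrated}). The range is one point exactly when $L(o)$ is scalar. \qed
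\end{proof}

\begin{corollary}
On the unit sphere $S^n$, $n\geq 2$, a non-constant network fails to be manipulable if and only if it is the restriction of a quadratic form. On a closed surface of negative Euler characteristic, with any metric, every non-constant network is manipulable.
\end{corollary}
\begin{proof}
In both cases $\h=\mathfrak{so}(n)$, so type \textbf{A} does not occur and $U$ is $0$ or $\Sym_0V$. By Propositions \ref{prop:examples} and \ref{prop:orbit}, the exceptions are exactly the networks of type \textbf{P}.

On the sphere, $F=\langle Cx,x\rangle$ is of type \textbf{P}, with $-L$ the compression of the symmetric matrix $C$ to the tangent space. Conversely, $\mathcal R(a)=2a$ on the sphere, so (\ref{eq:commutator}) gives $B+2L=f\,\Id$ for a function $f$. The trace and the divergence of this equation give $\nabla\Delta F+2\nabla F=n\nabla f$ and $\nabla\Delta F+2n\nabla F=\nabla f$. Hence $\nabla\Delta F=-2(n+1)\nabla F$, and $F$ is a constant plus a spherical harmonic of degree two.

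On a closed manifold admitting a metric of negative curvature, metrics with the same geodesics are constant multiples of each other \cite{matveev}. By Theorem 2, type \textbf{P} does not occur there. \qed
\end{proof}

\begin{example}
Let $M\subset\R^3$ be the ellipsoid $\langle A^{-1}x,x\rangle=1$, where $A=\mathrm{diag}(a_1,a_2,a_3)$ and $0<a_1<a_2<a_3$. Let $F(x)=|x|^2$. The matrix $xx^{\top}-A$ annihilates the normal $A^{-1}x$, and its restriction $L$ to the tangent plane satisfies $\nabla_XL=\nabla F\odot X$. Moreover, $-L^{-1}$ is the compression of $A^{-1}$, which is proportional to the shape operator. At an umbilic, $L=-a_2\Id$. With an umbilic as base-point, every path therefore gives $Q_{F,\gamma}=L(p)+a_2\Id$. In this case RIG is unambiguous even on the cut locus, and its natural basis consists of the principal directions of the ellipsoid.
\end{example}

\section{Conclusion}
In this work, the explanations produced by the path attribution form were described as an orbit of an affine holonomy group. We showed that on a compact manifold they are constrained only by completeness, except for additive, projective, c-projective and height-function networks. For the non-additive exceptions we computed the range exactly. Bounded attributions were shown to correspond to metrics with the same geodesics. For a network outside the four families, the axioms place no restriction on an explanation beyond its trace, so its content comes from the rule which selects the path, such as the geodesic rule of RIG. Our argument does not bound the length of the path needed to produce a given explanation, and we leave this for future work.

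\end{document}
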